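# How Much of Its Context Can a Transformer Read? Sharp Precision Thresholds from Higher-Order Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order derivatives of transformers have been used to cover the class of models. We use them to cover the space of *inputs*, in the metric that this class induces. Two contexts are close if no norm-bounded transformer, of any width, tells them apart on any subsequent query. How accurately must outputs be observed before $D$ bits of the context become visible?

For causal transformers of every fixed depth $L\ge2$, we answer this up to constant factors. With a finite vocabulary, the threshold is $(\log D)^2\log^{(L-1)}D$ bits of precision, where $\log^{(j)}$ is the $j$-fold logarithm. Each additional block therefore lowers its order. With real-valued tokens, it is $(\log D)^2/\log\log D$ at every such depth. Without the causal mask, a power of $D$ is required. In particular, at logarithmic precision the whole class reads only $M^{o(1)}$ bits of a context of length $M$.

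## 1. Introduction

A transformer is given a path of $M$ tokens in $\mathbb R^d$, but passes it on to later positions only through softmax averages. Limmer, Kratsios, Yang, Saqur and Horvath [1] estimate the derivatives of all orders of these models. They deduce learning rates governed by the dimension $Md$ of the path space. We ask how large this space is *as seen by the transformer class*. The available answers have at least one of three limitations.

- **(i) First-Order Estimates:** They give continuity or inverse-polynomial distances, which leaves open that $O(\log M)$ bits of precision reveal the whole context.
- **(ii) One Model at a Time:** They count the states of a given network, and weaken as its width grows.
- **(iii) Exact Arithmetic:** They show that distinct contexts have distinct representations, without giving the order of the separation.

**Contributions.** Our main result (Theorem 1) has none of these limitations. For causal transformers with $L\ge2$ blocks, the precision at which $2^D$ contexts become distinguishable has order

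$$
\lambda(D)=\begin{cases}(\log D)^2\,\log^{(L-1)}D&\text{for discrete tokens,}\\[2pt] (\log D)^2/\log\log D&\text{for continuous tokens.}\end{cases}\tag{Precision}
$$

Below this threshold, one $D$-bit summary of the context serves every transformer and every query. Above it, an explicit family of contexts stores $D$ visible bits. For discrete tokens, the summary remains valid for weights as large as a small power of $D$, so attention need not be close to uniform.

Derivatives of growing order are essential: the summary records Taylor coefficients up to order about $\lambda(D)/\log D$ in the attention sums.

### 1.1 Related Work

**Collapse and Injectivity.** Hahn [2] shows that one token has influence $O(1/M)$ under soft attention. Barbero et al. [3] exhibit sequences whose representations converge, and Pasten et al. [4] prove continuity of causal transformers in relative Hamming distance. Conversely, almost all weights give an injective model [5], and the resulting margins are studied in [6]. The closest work in spirit is by Meyer et al. [7]. They bound what prompts can make a given transformer memorize or output, in terms of its embedding dimension. We know of no earlier two-sided estimate uniform in the width.

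**Covering Numbers and Depth.** The length-independent covers in [8, 9] are covers of the models. The depth hierarchies in [10, 11] restrict the width or the internal arithmetic. We restrict neither.

**Sources of the Techniques.** Quantitative analyticity of softmax appears in [12]. Indexing Taylor coefficients by rooted trees is classical in numerical analysis [13], and iterated logarithms in the count of trees of bounded height are known from [14]. Reading positions modulo a prime from power sums is an idea used by Scott [15]. The nested substitutions in Proposition 4 are in the spirit of Dudík and Schulman [16]. A related problem is to count words by their subsequence statistics [17]. Proposition 3 uses symmetric power sums, as in [18].

## 2. Background and Preliminaries

### 2.1 Admissible Contexts

Tokens lie in $\mathcal X=\{0,1\}^d$ with $d\ge1$ (the *discrete case*) or in $\mathcal X=[-1,1]^d$ with $d\ge2$ (the *continuous case*). A *context* is a path $x\in\mathcal X^N$ with $1\le N\le M$. It enters the model with time stamps, as $\xi_j=(x_j,t_j)$ where $t_j=j/N$. A *query* is any non-empty finite sequence in $[-1,1]^{d+1}$, appended to the context.

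### 2.2 The Transformer Model

We use the blocks of [1]. Write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the induced matrix norm.

**Token-Wise Maps.** A perceptron is $\mathcal{PL}(u)=W_0u+W_2\,\sigma(W_1u+b)$. The layer norm on $\mathbb R^F$, of strength $w\in[0,1]$, is
$$
\mathcal{LN}(u)=\gamma\,\frac{u-\bar u}{\sqrt{1+\frac wF\sum_i(u_i-\bar u)^2}}+b',\qquad \bar u=\frac wF\sum_iu_i .
$$

**Transformer Block.** A block acts on a state $h$ and a *cache* $\mu$, which is a measure in the variable $z$:
$$
\Psi(h,\mu)=\phi\Big(h+\sum_\alpha V_\alpha\,\frac{\mu(z\,e^{h^\top G_\alpha z})}{\mu(e^{h^\top G_\alpha z})}\Big),\qquad \phi=\mathcal{LN}\circ\mathcal{PL}\circ\mathcal{LN}.
$$
Here $G_\alpha$ merges the query and key matrices of head $\alpha$, and $V_\alpha$ merges its value and output matrices.

**Transformer.** The embedding is a perceptron, $h^0_j=\mathcal{PL}(\xi_j)$. The causal model sets
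$$
h^l_j=\Psi_l\Big(h_j^{l-1},\sum_{i\le j}\delta_{h_i^{l-1}}\Big),\qquad l=1,\dots,L.
$$
The unmasked model, treated in [1], sums over all $i$. The output $\mathcal T$ is the state $h^L$ at the last position. Unlike the readout in [1], it reaches the context only through attention.

The class $\mathcal{TC}$ consists of the transformers in which $\sum_\alpha\|V_\alpha\|\le B$ in each block, $|y^\top G_\alpha z|\le B|y||z|$ for complex $y,z$, and all other matrices, biases and gains have norm at most $B$. Widths and numbers of heads are unrestricted.

**Assumption 1 (Activation).** The function $\sigma$ is holomorphic, with bounded derivative, on a strip around $\mathbb R$. For some $c_\sigma>0$ and all $j\ge1$, we have $\max\{|\sigma^{(j)}(0)|,|\sigma^{(j+1)}(0)|\}\ge c_\sigma^j$.

This covers tanh, softplus, Swish and GeLU. The odd derivatives of tanh at zero are non-zero integers. For even $j\ge2$, the other three have $j$-th derivatives $2^{-j}\tanh^{(j-1)}(0)$, $j2^{-j}\tanh^{(j-1)}(0)$ and $\pm j(j-3)!!/\sqrt{2\pi}$ there.

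### 2.3 Setting

Throughout, $B\ge2$ and $M\ge3$. Positive constants $c,C$ depend only on $L,d,\sigma$ and may change between occurrences. Define
$$
\rho(x,x')=\sup_{\mathcal T\in\mathcal{TC}}\ \sup_{\text{queries }v}|\mathcal T(xv)-\mathcal T(x'v)|.
$$
The *capacity* $\mathrm{Cap}(\varepsilon)$ is the binary logarithm of the least number of sets of $\rho$-diameter at most $\varepsilon$ that cover all contexts. Networks compute exactly, and *precision* means $\log(1/\varepsilon)$.

## 3. Main Results

### 3.1 Analytic Results: The Precision Needed to Read a Context

**Theorem 1 (Precision Thresholds).** *Let the blocks be causal and let $L\ge2$.*

*(a) Suppose that $D\ge(B\log M)^C$, and in the continuous case also that $B\le\log D$. Then $\mathrm{Cap}(e^{-c\lambda(D)})\le D$.*

*(b) For every integer $D$ with $C\le D\le M/(\log M)^C$, there are $2^D$ contexts of a common length at mutual distance at least $e^{-C\lambda(D)}$.*

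**Corollary 2 (Capacity).** *Let the blocks be causal, let $L\geq 2$, and fix $B$. For large $M$ and $\log M\le n\le M$,*
$$
\log\mathrm{Cap}(e^{-n})\asymp\min\{\log M,\Lambda(n)\},\qquad
\Lambda(n)=\begin{cases}n^{1/3}&\text{discrete, }L=2,\\ \sqrt{n/\log^{(L-2)}n}&\text{discrete, }L\ge3,\\ \sqrt{n\log n}&\text{continuous.}\end{cases}
$$

For example, outputs known to within $M^{-100}$ reveal $\exp\Theta(\sqrt{\log M\log\log M})$ bits of a real-valued path. Without the mask they reveal far fewer.

**Proposition 3 (Unmasked Blocks).** *For unmasked transformers of any fixed depth and $\varepsilon\le1/2$, we have $\mathrm{Cap}(\varepsilon)\le B^C\log M\cdot\log^{d+3}(1/\varepsilon)$.*

Separating *all* contexts is much more expensive than Theorem 1(b) might suggest.

**Proposition 4 (Closest Pairs).** *In the causal discrete case, for $n\ge2$ and $B^C(n^2\log n)^L\le N\le M$, there are two distinct contexts of length $N$ at distance at most $2^{-n}$.*

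For fixed $B$, separating all contexts of length $M$ thus takes at least $M^{1/(2L)-o(1)}$ bits of precision.

### 3.2 Pathwise Results: Typical Trajectories Are Not Identifiable

**Corollary 5.** *Let $X$ be a Markov chain on $\{0,1\}^d$ whose transition probabilities are at most $\kappa<1$. Let the blocks be causal, $L\ge2$, $B\le M^c$ and $M\ge C$. With probability at least $1-2^{\sqrt M}\kappa^{M/2-1}$, at least $\kappa^{-M/2}$ paths of length $M$ lie within distance $e^{-c\lambda(M)}$ of $(X_1,\dots,X_M)$.*

## 4. Discussion: Implications for Architecture Choices

**I) The Mask.** Every position of an unmasked model sees the same cache. Under the mask, each position sees a different prefix, and later blocks can multiply and re-average these partial views. This raises the capacity from polynomial to superpolynomial in the precision. One causal block does not suffice, since its output is that of an unmasked block.

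**II) Depth and Vocabulary.** Cut the context into polynomially many windows in $D$. Each further order of the expansion inside a window costs about $\log D$ bits of precision. The remaining factor in (Precision) is the order at which about $D$ different tree statistics become available. Discrete trees must differ mainly in shape, which depth restricts. Continuous tokens supply enough labels for two levels to suffice.

**III) Positional Encodings.** The continuous case of Theorem 1(a) covers every bounded absolute positional encoding of fixed dimension, treated as part of the token. It does not cover encodings whose dimension grows with $M$.

**IV) Limitations.** The results are asymptotic, and we do not track the dependence of the constants on $L$ and $d$. The threshold for $D$ between $M/(\log M)^C$ and $M$ remains open. We do not claim that the exponent in Proposition 4 is optimal.

## Appendix A. Proof of Theorem 1

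For part (a), we cut a context into windows over which the caches change little (Step 1). Inside a window, only certain tree statistics matter, and there are few of them (Step 2). Recording them gives the summary (Step 3). For part (b), we show that transformers compute these statistics and store bits in them (Step 4).

### A.1 Step 0 - Regularity in the State and the Cache

On real states and positive caches of norm at most $y\ge1$, a block returns a state of norm at most $B^Cy$. Fix $R=B^C\ge B$ that bounds the result of iterating this estimate through the embedding and the $L$ blocks.

**Lemma 6.** *There is $K=B^C\ge4$ with the following properties.*

*(a) The embedding and all maps $(h,z_1,\dots,z_m)\mapsto\Psi(h,\sum_i\delta_{z_i})$ are holomorphic and $K$-Lipschitz on the complex $1/K$-neighbourhood of the real ball of radius $R$.*

*(b) Let $\mu$ be a non-zero finite sum of Dirac masses in that real ball. Let $h_*$ and finitely many points $c_a$ also lie in it. Let $U_a$ be the open complex ball of radius $1/K$ around $c_a$, and suppose that $0<m_a\le\mu(U_a)$. For a family $\nu=(\nu_a)$ of finitely supported complex measures on the sets $U_a$, put*
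$$
\|\nu\|=\sum_a\frac1{m_a}\sup\big\{|\nu_a(f)|:\ f\text{ holomorphic on }U_a,\ |f|\le1\big\}.
$$
*On the set $\max\{|h-h_*|,\|\nu\|\}<1/K$, the map $(h,\nu)\mapsto\Psi(h,\mu+\sum_a\nu_a)$ is $K$-Lipschitz. There, no denominator vanishes and $\phi$ is holomorphic at its argument.*

*Proof.* Consider a real ball whose radius is a power of $B$. On a $B^{-C}$-neighbourhood of it, $\mathcal{PL}$ is holomorphic and bounded by a power of $B$, since $W_1u+b$ stays in the strip. The same holds for $\mathcal{LN}$, whose radicand has real part at least $3/4$ when $|\operatorname{Im}u|\le1/4$. By Cauchy's estimate, both maps are $B^C$-Lipschitz on a neighbourhood of half the radius. They preserve real vectors, so $\phi$ has the same properties.

Fix a head and a real base point $(h_*,\mu)$, and let $Z=\mu(e^{h_*^\top Gz})>0$. Moving the state and the atoms by at most $s\le cR^{-2}$ changes each score by $O(R^2s)$. The denominator then changes by $O(R^2sZ)$ and the numerator by $O(R^3sZ)$.

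For (b), let $s=\max\{|h-h_*|,\|\nu\|\}$, and suppose that $s$ and the radius of $U_a$ are at most $cR^{-2}$. For $z,z'\in U_a$, the scores $h^\top Gz$ and $h_*^\top Gz'$ differ by at most one. Since $\mu(U_a)\ge m_a$,
$$
m_a\sup_{z\in U_a}|e^{h^\top Gz}|\le eZ .
$$
Hence $\nu$ adds $O(sZ)$ to the denominator and $O(RsZ)$ to the numerator.

In both cases, the argument of $\phi$ moves by $O(R^4s)$ from a real vector of norm at most $2R^2$. For $s\le B^{-C}$, the block is therefore defined, bounded by a power of $B$, and holomorphic along complex lines. Apply Cauchy's estimate and choose $K$ large enough. ∎

### A.2 Step 1 - Cutting a Context into Slow Windows

Put $r=K^{-L-2}$. In the discrete case, each token is its own *letter*, and there are $A=2^d$ letters. In the continuous case, the letters are the $A\le B^C$ cells of a partition of $\mathcal X$ into sets of diameter at most $r$. Choose a token $\bar x_a$ in each letter $a$. Write $a_j$ for the letter of $x_j$, and $\#_a(J)$ for the number of occurrences of $a$ in an interval $J$ of positions.

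Fix an integer $q\ge1$ and let $\theta=2^{-q}r/A$. Call $J$ *slow* if there are intervals $J=J_L\subset\dots\subset J_0$ such that the time stamps vary by at most $\theta$ on $J_0$ and
$$
\#_a(J_{l+1})\le\theta\,\#_a(J_l^-)\qquad\text{for all }a\text{ and }0\le l<L.\tag{1}
$$
Here $J_l^-$ is the part of $J_l$ that precedes $J_{l+1}$.

**Lemma 7.** *Every context has a partition into at most $W=(2^qB\log M)^C$ intervals, called windows, each of which is a singleton or slow. The intervals $J_l$ can be taken to be unions of windows.*

*Proof.* Start with at most $1+1/\theta$ intervals on which the stamps vary by at most $\theta$, and refine $L$ times as follows. In a current interval $I$, mark a position if it is the $i$-th occurrence of its letter in $I$, where $i=\lfloor(1+\theta/2)^k\rfloor$ for some integer $k\ge0$. The new pieces are the marked singletons and the maximal unmarked intervals. There are at most $CA\theta^{-1}\log M$ pieces in $I$.

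If $a$ occurs in an unmarked piece, the ranks of its occurrences there lie strictly between $\lfloor y\rfloor$ and $\lfloor(1+\theta/2)y\rfloor$ for some $y\ge1$. There are at most $\theta y/2\le\theta\lfloor y\rfloor$ of them, while at least $\lfloor y\rfloor$ occurrences precede the piece in $I$. This is (1). A final window with more than one position lies in an unmarked piece at every refinement, so it is slow. ∎

### A.3 Step 2 (A) - A Slow Window Is Seen Through Tree Statistics

Consider rooted trees with unordered children. Each vertex carries a letter $a$, a multi-index $\beta\in\mathbb N_0^d$ and an exponent $e\in\mathbb N_0$. In the discrete case we allow only $\beta=0$, except in Step 4. If the root of $\tau$ has label $(a,\beta,e)$, define
$$
P_\tau(j)=\mathbf 1\{a_j=a\}\,x_j^\beta\,j^e\prod_{\tau'}\ \sum_{i\in J,\ i\le j}P_{\tau'}(i),\qquad S_\tau(J)=\sum_{j\in J}P_\tau(j),\tag{2}
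$$
where $\tau'$ runs over the subtrees rooted at the children of the root. The *height* of $\tau$ is its number of levels. Its *size* and *order* are
$$
|\tau|=\sum_v(1+e_v),\qquad \operatorname{ord}\tau=q(|\tau|-1)+\sum_v|\beta_v|,
$$
where $v$ runs over the vertices and $|\beta|$ is the total degree.

**Lemma 8 (Substitution).** *Let $x,x'$ have the same length and agree outside an interval $J$ that is slow for $x$. Suppose that they have the same $S_\tau(J)$ for all trees of height at most $L$ and order less than $n$, where $n\ge1$ is an integer. Then $\rho(x,x')\le2^{-n}$.*

*Proof.* The trees of order zero count letters, so $J$ is also slow for $x'$. Fix a transformer and a query. Parts 1 and 2 apply to either context.

*1. Equal letters have close states.* We claim that, for $0\le l<L$,
$$
|h_i^l-h_j^l|\le K^{l+1}r\qquad\text{whenever }i,j\in J_l\text{ and }a_i=a_j.\tag{3}
$$
For $l=0$, this follows from Lemma 6(a). To pass to $l+1$, let $\mu$ be the layer-$l$ cache before $J_{l+1}$. For each letter $a$ occurring in $J_{l+1}$, let $c_a$ be the layer-$l$ state of one such occurrence, and put $m_a=\#_a(J_{l+1})/\theta$.

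By (3), all occurrences of $a$ in $J_l$ have their states in $U_a$. By (1), $\mu(U_a)\ge m_a$. Any set of positions in $J_{l+1}$ contributes a family of measures of norm at most $A\theta\le r$. Lemma 6(b) now gives (3) for $l+1$.

*2. A holomorphic deformation.* Let $\mu^l$ be the layer-$l$ cache before $J$, and let $t_*$ be the first stamp in $J$. For $j\in J$ and $|\zeta|<2$, define
$$
\begin{aligned}
h_j^0(\zeta)&=\mathcal{PL}\big(\bar x_{a_j}+\zeta(x_j-\bar x_{a_j}),\ t_*+\zeta^q(t_j-t_*)\big),\\
h_j^{l+1}(\zeta)&=\Psi_{l+1}\Big(h_j^l(\zeta),\ \mu^l+\zeta^q\sum_{i\in J,\ i\le j}\delta_{h_i^l(\zeta)}\Big).
\end{aligned}
$$
At $\zeta=1$, these are the true states. At $\zeta=0$, they are real vectors $c^l_{a_j}$ of norm at most $R$, where $c^l_a$ is the same for both contexts. We claim that, for $l<L$, they are holomorphic and satisfy
$$
|h_j^l(\zeta)-c_{a_j}^l|\le2K^{l+1}r .\tag{4}
$$
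Lemma 6(a) gives this for $l=0$. Suppose it holds for $l$. For the letters occurring in $J$, put $m_a=\#_a(J)/\theta$, and let $U^l_a$ be the ball of radius $1/K$ around $c_a^l$. By (3), and (4) at $\zeta=1$, every occurrence of $a$ in $J_l$ has its state within $3K^{l+1}r<1/K$ of $c_a^l$. Hence (1) gives
$$
\mu^l(U_a^l)\ge m_a.\tag{5}
$$
The deformed part of the cache has norm at most $2^qA\theta=r$. Lemma 6(b) proves the claim for $l+1$.

*3. The Taylor coefficients.* Let $\mathcal R_l$ consist of the formal series $\sum_k\zeta^kf_k(j)$ in which $f_k$ is a linear combination of the $P_\tau$ of height at most $l$ and order at most $k$. The coefficients of this combination must be the same for $x$ and $x'$. We use three closure properties.

- $\mathcal R_l$ is a ring. A product $P_\tau P_{\tau'}$ is either zero or obtained by merging the roots, and merging adds orders.
- $\mathcal R_l$ is closed under applying a function, possibly depending on $a_j$, that is holomorphic near the constant term. That term depends only on $a_j$, so we may split by letter and substitute into the Taylor series.
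- If $F\in\mathcal R_l$, then $\zeta^q\sum_{i\in J,\,i\le j}F(i)\in\mathcal R_{l+1}$. This adds a new root, summed over its letter, and raises the order by $q$.

The coordinates of $h^0_j(\zeta)$ lie in $\mathcal R_1$. Suppose that those of $h^l_j(\zeta)$ lie in $\mathcal R_{l+1}$. In each attention numerator and denominator, $\mu^l$ contributes an entire function of $h_j^l(\zeta)$. The window contributes $\zeta^q\sum_{i\le j}g(h_j^l(\zeta),h_i^l(\zeta))$ with $g$ entire.

Split the latter by the letters at $j$ and $i$, and expand $g$ around $(c_a^l,c_b^l)$. We obtain a sum of products $F_1(j)\,\zeta^q\sum_{i\le j}F_2(i)$ with $F_1,F_2\in\mathcal R_{l+1}$, finitely many of which contribute to each power of $\zeta$. Division and $\phi$ are holomorphic at the constant terms. Hence the coordinates of $h_j^{l+1}(\zeta)$ lie in $\mathcal R_{l+2}$.

Now let $l<L$, and let $f$ be holomorphic on $U_a^l$ with $|f|\le1$. The first $n$ Taylor coefficients of $\sum_{j\in J,\,a_j=a}f(h_j^l(\zeta))$ agree for the two contexts. The difference of the two sums is bounded by $2\#_a(J)$ on $|\zeta|<2$. By Schwarz's lemma, it is at most $2^{1-n}\#_a(J)$ at $\zeta=1$. The true layer-$l$ caches of the window therefore satisfy
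$$
\|\nu^l-\nu'^{\,l}\|\le2^{1-n}A\theta\le2^{-n}r.
$$

*4. Later positions.* Let $\Delta_l$ be the largest difference between the layer-$l$ states at positions after $J$, including the query. Then $\Delta_0=0$. At such a position, first replace $\nu^l$ by $\nu'^{\,l}$. Lemma 6(b) applies with $\mu$ equal to the rest of the cache, by (5). Then replace the states after $J$, using Lemma 6(a). This gives $\Delta_{l+1}\le K(2^{-n}r+\Delta_l)$, so $\Delta_L\le2K^Lr\,2^{-n}\le2^{-n}$. ∎

### A.4 Step 2 (B) - Counting Trees

Write $\exp^{(j)}$ for the $j$-fold exponential.

**Lemma 9.** *In the discrete case, for $L\ge2$ and $0<s\le1$, the number of trees of height at most $L$ and size at most $k$ is at most $e^{sk}\exp^{(L-1)}(3^{L-1}A/s)$.*

*Proof.* Let $T_l(z)=\sum z^{|\tau|}$, summed over the trees of height at most $l$. A tree is a labelled root together with a multiset of subtrees, so
$$
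T_1(z)=\frac{Az}{1-z},\qquad T_{l+1}(z)=T_1(z)\exp\sum_{i\ge1}\frac{T_l(z^i)}i .
$$
Put $z=e^{-s}$. Since $T_1(z^i)\le A/(is)$, we have $T_2(z)\le e^{3A/s}$. In general $T_l(z^i)\le z^{i-1}T_l(z)$, so the exponent above is at most $2T_l(z)/s$. Thus $T_l(z)\le H$ with $H\ge e^{3A/s}$ implies $T_{l+1}(z)\le e^{2H^2}$.

For $j,y\ge1$, we have $2(\exp^{(j)}y)^2\le\exp^{(j)}(3y)$. Induction gives $T_L(z)\le\exp^{(L-1)}(3^{L-1}A/s)$. The required count is at most $z^{-k}T_L(z)$. ∎

### A.5 Step 3 - Completing the Proof of Part (a)

Let $E$ exceed a large constant, with $B\log M\le E$. In the continuous case assume also that $B\le(\log E)^2$. Put
$$
q=\lceil\log E\rceil,\qquad n=\lceil2\lambda(E)\rceil .
$$
In the continuous case, first round the tokens to multiples of $2^{-n}$. By Lemma 6(a), this moves a context by at most $K^{L+1}2^{-n}$.

The *summary* of a context records its length and its partition from Lemma 7. For every window $J$, it also records all $S_\tau(J)$ of height at most $L$ and order less than $n$.

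*Length of the summary.* There are at most $W\le E^C$ windows. Each statistic is a multiple of $2^{-n^2}$ of modulus at most $M^n$, so it takes $O(n^2\log M)$ bits. The trees have size at most $k=3\lambda(E)/\log E$.

- In the discrete case, $k=3\log E\,\log^{(L-1)}E$. Lemma 9 with $s=3^{L-1}A/\log^{(L-1)}E$ gives at most $E^C$ trees.
- In the continuous case, $k=3\log E/\log\log E$. There are at most $4^k$ shapes, and at most $A(n+1)^{d+1}\le(\log E)^C$ labels per vertex. Again there are at most $E^C$ trees.

The summary therefore fits in $E^{C_1}$ bits, where $C_1$ depends only on $L,d,\sigma$.

*Accuracy.* Let two rounded contexts have the same summary. They agree on singleton windows, since the statistics of order at most one determine a single token. Replace the remaining windows one at a time. Each replacement preserves the letter counts in every window, so (1) continues to hold. By Lemma 8, the original contexts are at distance at most
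$$
(W+2K^{L+1})\,2^{-n}\le E^C\,4^{-\lambda(E)}\le e^{-\lambda(E)},
$$
because $\lambda(E)/\log E\to\infty$.

Take $E=D^{1/C_1}$. The hypotheses of part (a) imply those on $E$, and $\lambda(E)\ge c\lambda(D)$. ∎

### A.6 Step 4 (A) - Transformers Compute Tree Statistics

In Step 4, $J$ is the whole context and we omit the letter indicators from (2).

**Lemma 10.** *Let $\tau$ have height between $2$ and $L$, with all leaves on its lowest level. Suppose it has $v$ vertices, each with $|\beta|+e\le g$. For contexts $x,x'$ of length $N$ and integers $n\ge C(g+v)$,*
$$
\rho(x,x')\ge\tfrac12\,n^{-3(g+4)v}\,N^{-|\tau|}\,|S_\tau(x)-S_\tau(x')|-C2^{-n}.
$$

*Proof.* We first compute monomials. Let $1\le j\le n$. By Markov's inequality, $|Q^{(j)}(0)|\le n^{2j}\max_{[-1,1]}|Q|$ for polynomials of degree at most $n$. By duality and Carathéodory's theorem, there are finitely many $s_i\in[-1,1]$ and weights with $\sum_i|\eta_i|\le1$ such that $n^{-2j}Q^{(j)}(0)=\sum_i\eta_iQ(s_i)$ for all these polynomials.

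Choose $c_0\in(0,1]$ so that $\sigma$ is within $C2^{-n}$ of its $n$-th Taylor polynomial on $[-c_0,c_0]$. For $|y|\le1$,
$$
\sum_i\eta_i\,\sigma(c_0s_iy)=n^{-2j}c_0^j\,\sigma^{(j)}(0)\,y^j+O(2^{-n}).
$$
Combine this with the following average over signs:
$$
\mathbb E_\epsilon\Big[\epsilon_1\cdots\epsilon_j\Big(\frac1j\sum_i\epsilon_iu_i\Big)^j\Big]=\frac{j!}{j^j}\,u_1\cdots u_j .
$$
Pad a given monomial of degree $m\le n-2$ with one or two factors equal to $1$, so that Assumption 1 bounds $|\sigma^{(j)}(0)|$ from below. For $n\ge C$, the resulting coefficient has modulus at least $n^{-3(m+2)}$. After rescaling the output weights, a perceptron with norms at most one computes $n^{-3(m+2)}$ times the monomial, with error $O(2^{-n})$ on the unit cube. Any number of monomials can be computed in parallel under the same norm bound.

The normalized functions $\hat P_\tau=N^{1-|\tau|}P_\tau$ satisfy
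$$
\hat P_\tau(j)=x_j^\beta\,t_j^e\prod_{\tau'}\Big(t_j\cdot\frac1j\sum_{i\le j}\hat P_{\tau'}(i)\Big).\tag{6}
$$
Let the embedding compute the scaled functions at the leaves. In each block, one head with $G=0$ writes the running averages into spare coordinates. The perceptron retains $\xi_j$ and evaluates the scaled monomials (6) of the next level. The block that averages the root outputs this average, and any further blocks act as the identity. The layer norms are identities, with $w=0$.

The scaled monomials are $1$-Lipschitz on the unit cube and bounded there by $n^{-6}$. All states thus remain in that cube, and the total error is $O(2^{-n})$. A vertex with $k$ children uses degree at most $g+2k$, so the scale at the root is at least $n^{-3(g+4)v}$.

Append the one-token query $\xi=0$, at which (6) vanishes for the root. Up to the scale and the error, the output is $\frac N{N+1}N^{-|\tau|}S_\tau$. ∎

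The lemma also holds if $w=1$ is imposed. After padding with $F$ zero coordinates, the mean and variance are $O(1/F)$, so the layer norms converge to the identity as $F\to\infty$.

### A.7 Step 4 (B) - Storing Bits and Completing the Proof of Part (b)

Fix a prime $p$. Our contexts are concatenations of short strings called *instructions*. Unused token coordinates are zero.

- In the discrete case, instruction $\iota\in\{1,\dots,p\}$ is the binary string of length $p$ with a single $1$ in place $\iota$. Put $\chi_\iota(j)=x_{j,1}\big(1-(j-\iota)^{p-1}\big)$.
- In the continuous case, instruction $\iota\in\{1,\dots,p\}^2$ is the single token $\iota/p$. Put $\chi_\iota(j)=\prod_{i=1,2}\big(1-(px_{j,i}-\iota_i)^{p-1}\big)$.

These functions are integer-valued on our contexts. By Fermat's little theorem, $\chi_\iota\equiv1\pmod p$ at exactly one position of each occurrence of $\iota$, and $\chi_\iota\equiv0$ elsewhere.

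**Registers.** Let $H=L$ in the discrete case and $H=2$ in the continuous case. Reserve instructions $\omega_2,\dots,\omega_H$ and one idle instruction. Let $\mathcal K_1$ be a set of $D_1$ other instructions. For $2\le l\le H$, let $\mathcal K_l$ be a family of $D_l$ distinct $k_l$-element subsets of $\mathcal K_{l-1}$, where $D_H=D$. Define
$$
y_u(m)=\sum_{j\le m}\chi_u(j)\quad(u\in\mathcal K_1),\qquad
y_u(m)=\sum_{j\le m}\chi_{\omega_l}(j)\prod_{u'\in u}y_{u'}(j)\quad(u\in\mathcal K_l).
$$

**Programs.** With products denoting concatenation, put $\pi_u=u$ for $u\in\mathcal K_1$, and
$$
\pi_u=\Big(\prod_{u'\in u}\pi_{u'}\Big)\ \omega_l\ \Big(\prod_{u'\in u}\pi_{u'}\Big)^{p-1}\qquad(u\in\mathcal K_l,\ l\ge2).
$$
Work modulo $p$, and suppose that all registers below level $l$ vanish. We claim that $\pi_u$ adds one to $y_u$ and leaves every other register unchanged.

This is clear for $l=1$. For $l\ge2$, the first product sets level $l-1$ to the indicator of $u$, by induction. The instruction $\omega_l$ then adds one to $y_{\tilde u}$ exactly when $\tilde u\subset u$. All members of $\mathcal K_l$ have the same size, so this means $\tilde u=u$. The last product returns level $l-1$ to zero, which proves the claim.

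For $I\subset\mathcal K_H$, let $x^I$ be the concatenation of the programs $\pi_u$ with $u\in I$. Pad these contexts with idle instructions to a common length
$$
N\le Dp\prod_{l=2}^H(pk_l+1).
$$
Then $y_u(N)\equiv\mathbf 1\{u\in I\}\pmod p$ for all $u\in\mathcal K_H$.

Expanding the polynomials $\chi$ writes $y_u(N)$ as a fixed linear combination of statistics $S_\tau$. Each tree satisfies the hypotheses of Lemma 10, with $g=2p$ and $v\le H\prod_lk_l$. If $I\ne I'$, one of these statistics differs between $x^I$ and $x^{I'}$. It remains to choose the parameters so that $\binom{D_{l-1}}{k_l}\ge D_l$. We apply Lemma 10 with $n=\lceil(\log D)^4\rceil$.

**Discrete case.** For $l=L,\dots,3$, put
$$
k_l=\lceil\log D_l/\log\log D_l\rceil,\qquad D_{l-1}=\lceil k_l\log D_l\rceil .
$$
Then $\binom{D_{l-1}}{k_l}\ge(\log D_l)^{k_l}\ge D_l$. Moreover, $\log D_{l-1}\asymp\log\log D_l$, so $k_l\le C\log D_l/\log D_{l-1}$.

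Put $k_2=\lceil\log_2D_2\rceil$ and $D_1=2k_2$, so that $\binom{D_1}{k_2}\ge D_2$. Choose $p$ between $D_1+L$ and $2(D_1+L)$. The bounds on $k_l$ telescope, and we obtain
$$
v\le C\log D,\qquad p\le C\log^{(L-1)}D,\qquad N\le D(\log D)^C .
$$
The statistics are integers and $|\tau|\le pv$. The main term in Lemma 10 is therefore at least $\exp(-Cpv\log D)\ge e^{-C\lambda(D)}$.

**Continuous case.** Choose $p$ between $(\log D)^{3/4}$ and $3(\log D)^{3/4}$. Put $D_1=p^2-2$ and $k_2=\lceil2\log D/\log\log D\rceil$. For large $D$, we have $D_1/k_2\ge\sqrt{\log D}$, so $\binom{D_1}{k_2}\ge D$. Again $N\le D(\log D)^C$.

No time exponents occur, so $|\tau|=v\le2k_2$. The statistics are multiples of $p^{-2pv}$. The main term in Lemma 10 is at least
$$
\exp\big(-Cv(\log D+p\log\log D)\big)\ge e^{-C\lambda(D)} .
$$

In both cases $\lambda(D)\le(\log D)^3$, so the error $C2^{-n}$ is negligible. The hypothesis on $D$ gives $N\le M$. ∎

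## Appendix B. Proofs of the Remaining Results

**Proof of Corollary 2.** Up to constant factors, $\Lambda$ is the inverse of $u\mapsto\lambda(e^u)$. Apply Theorem 1(a) with $\log D=C\Lambda(n)$. Its hypotheses hold for large $M$, since $n\ge\log M$. Rounding every token also gives $\mathrm{Cap}(e^{-n})\le CM(n+\log B)$, by Lemma 6(a). For the lower bound, apply Theorem 1(b) with $D=\lfloor\exp(c\min\{\log M,\Lambda(n)\})\rfloor$. ∎

**Proof of Proposition 3.** Let $n=\lceil\log_2(3K^{L+1}/\varepsilon)\rceil$, and round the tokens to multiples of $2^{-n}$. Partition $[-1,1]^{d+1}$ into at most $B^C$ cells of diameter at most $r$, with chosen points $\bar\xi_a$. Record $N$ and, for each cell, the power sums $\sum\xi_j^\beta$ over that cell for $|\beta|<n$. This takes at most $B^Cn^{d+3}\log M$ bits.

Take two rounded contexts with the same record, and fix a query. The output is invariant under permutations of the stamped context tokens, so we may sort both contexts by cell. Replace each $\xi_j$ in cell $a$ by $\bar\xi_a+\zeta(\xi_j-\bar\xi_a)$. By Lemma 6(a), both outputs are holomorphic on $|\zeta|<2$ and within $2K^{L+1}r\le1/2$ of their common value at zero.

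The coefficient of $\zeta^k$ is a polynomial of degree $k$ in the offsets that is symmetric within each cell. Such a polynomial is a polynomial in the cellwise power sums of degree at most $k$. The first $n$ coefficients thus agree, and Schwarz's lemma bounds the difference at $\zeta=1$ by $2^{-n}$. With the rounding errors, the distance is at most $\varepsilon$. ∎

**Proof of Proposition 4.** For $\omega\in\{0,1\}^p$, the vector $(\sum_{b=1}^p\omega_bb^e)_{0\le e<n}$ takes at most $(p+1)^{n^2}$ values. For $p=\lceil Cn^2\log n\rceil$, two distinct words $\omega,\omega'$ therefore share it. Let $Y_0,Y_0'$ be two distinct tokens. Obtain $Y_{l+1}$ and $Y'_{l+1}$ from $\omega$ and $\omega'$ by substituting $Y_l$ for $0$ and $Y'_l$ for $1$. At each stage, the two words are distinct and have equal length.

Regard the partial sums in (2), for trees of size at most $n$, as registers. We claim that $Y_l$ and $Y_l'$ have the same effect on the registers of height at most $l$, for any starting position and initial values. This is vacuous for $l=0$.

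Assume the claim for $l$, and read any sequence of these two words. Before the $b$-th word, the registers of height at most $l$ do not depend on the sequence chosen. By induction on the height, register $\tau$ is then a polynomial in $b$ of degree at most $|\tau|$. The same holds at any fixed offset inside the $b$-th word, for either choice of that word. The increment of a register of height $l+1$ over the $b$-th word is thus $Q_0(b)$ or $Q_1(b)$, according to the choice, where both polynomials have degree less than $n$. The totals for $\omega$ and $\omega'$ agree, which proves the claim.

Precede $Y_L$ and $Y'_L$ by an alternating word in the two tokens, to total length $N$. Take $q=1$, and let $J_l$ be the last $p^L\lceil4/\theta\rceil^{L-l}$ positions. Then (1) holds, and the hypothesis on $N$ gives $|J_0|\le\theta N$. Apply Lemma 8. ∎

**Proof of Corollary 5.** Theorem 1(a) with $D=\sqrt M$ splits the paths of length $M$ into at most $2^{\sqrt M}$ classes of diameter at most $e^{-c\lambda(M)}$. Each path has probability at most $\kappa^{M-1}$. The classes with fewer than $\kappa^{-M/2}$ members thus have total probability at most $2^{\sqrt M}\kappa^{M/2-1}$. ∎
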